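# Retrace(λ) converges without commutativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the online Retrace(λ) control algorithm of Munos et al. (2016), which includes Watkins' Q(λ). Its convergence theorem assumes that two transition operators asymptotically commute, and removing this assumption was left open. We prove that the unmodified algorithm, with an ordinary scalar step size, converges a.s. to $Q^*$ for *every* $\lambda\in[0,1]$, *every* discount $\gamma<1$ and *every* fixed exploring behaviour policy. The behaviour may also change arbitrarily, provided it is nearly constant over arbitrarily long stretches. Neither commutativity nor increasingly greedy target policies are needed. When $\gamma(1+\lambda)<1$, we prove convergence for all Robbins–Monro step sizes, all exploring behaviour sequences and history-dependent traces. This threshold is sharp: whenever $\gamma(1+\lambda)>1$, some instance satisfies every hypothesis of the original theorem and a.s. fails to converge.

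---

Q-learning finds $Q^*$ from the data of any policy that keeps trying all actions. One would like the same guarantee for algorithms that learn from multi-step returns. The difficulty is that a multi-step target jumps whenever the greedy policy changes, and can lie further from $Q^*$ than the estimate it came from.

Munos et al. (2016) give a convergence theorem for Retrace(λ) with a sequence of target policies $\pi_k$ and behaviour policies $\mu_k$. It requires $P^{\pi_k}$ and $P^{\pi_k\wedge\mu_k}$ to commute in the limit. This can fail as soon as the probability of playing the greedy action differs between two states, so the theorem does not cover learning from a general fixed policy. Moreover, the proof needs all state-action pairs to be updated at the same expected rate, although the statement does not say so.

We remove both restrictions for fixed behaviour policies and for a large class of changing ones. The proof rests on a cancellation. The probability that a trace survives a state, and the rate at which the greedy entry of that state is updated, contain the same factor: the behaviour probability of the greedy action. Because of this we can follow the *rate of change* of the state values instead of the Bellman residual. That rate can only jump upward when the greedy policy changes.

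## 1 Notation

We consider a Markov Decision Process with finite state space $\mathcal X$, finite action space $\mathcal A$, discount $\gamma\in[0,1)$ and rewards $|r(x,a)|\le R_{\max}$. The kernel $P$ may be substochastic. The missing mass ends the episode, and all values are zero afterwards. Products and inequalities of functions are pointwise, $\|\cdot\|$ is the supremum norm, $f^\pm=\max(\pm f,0)$, and $e$ is the all-ones vector.

For a state function $v$, let $(Pv)(x,a)=\sum_yP(y|x,a)v(y)$. For a Q-function $Q$ and a policy $\pi$, let
$$V_Q(x)=\max_aQ(x,a),\qquad \mathbb E_\pi Q(x)=\sum_a\pi(a|x)Q(x,a),\qquad \zeta(\pi,Q)=\|V_Q-\mathbb E_\pi Q\|.$$
We write $P^\pi Q=P\,\mathbb E_\pi Q$, and define $P^{\pi\wedge\mu}$ in the same way with weights $\min(\pi,\mu)$. The Bellman operators are $\mathcal T^\pi Q=r+\gamma P^\pi Q$ and $\mathcal TQ=r+\gamma PV_Q$. The fixed point of $\mathcal T$ is $Q^*$, and $V^*=V_{Q^*}$.

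Let $\mathcal G(Q)$ be the set of deterministic greedy policies of $Q$. Note that $\mathcal G(Q')\subseteq\mathcal G(Q)$ for all $Q'$ close enough to $Q$. For a deterministic policy $\sigma$, write $Q_\sigma(x)=Q(x,\sigma(x))$ and $P_\sigma(x,y)=P(y|x,\sigma(x))$.

**The operator.** For a trajectory of length $T$ that starts at $(x,a)$ and follows $\mu$, set
$$\mathcal RQ(x,a)=Q(x,a)+\mathbb E_\mu\sum_{0\le t<T}\gamma^tc_{1:t}\,\delta_t,\qquad \delta_t=r_t+\gamma\mathbb E_\pi Q(x_{t+1})-Q(x_t,a_t),\tag{1}$$
where $c_{1:t}=c_1\cdots c_t$ and empty products equal $1$. Let $\rho_s=\pi(a_s|x_s)/\mu(a_s|x_s)$. Retrace(λ) is the choice $c_s=\lambda\min(1,\rho_s)$, and with a greedy $\pi$ it is Watkins' Q(λ).

More generally, $c_s$ may depend on the whole trajectory up to $a_s$. For $\lambda\in[0,1]$, we call the traces *λ-admissible* if $0\le c_s\le\lambda\rho_s$ and $c_{1:t}\le1$. This includes the non-Markovian trace $c_s=\lambda\min(1/c_{1:s-1},\rho_s)$ proposed by Munos et al.

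**The online algorithm.** Let $\mathcal F_k$ be the information available before episode $k$. It determines $Q_k$, $\pi_k$, $\mu_k$, the trace rule, the start distribution and the step sizes $\alpha_k(x,a)\ge0$. The episode draws its actions from $\mu_k$ and has length $T_k$. Starting from any $Q_0$, the every-visit update is
$$Q_{k+1}(x,a)=Q_k(x,a)+\alpha_k(x,a)\sum_{j<T_k}\mathbb I\{(x_j,a_j)=(x,a)\}\sum_{j\le t<T_k}\gamma^{t-j}c_{j+1:t}\,\delta_t.\tag{2}$$
Here $\delta_t$ uses $Q_k$ and $\pi_k$, and history-dependent traces read the history from time $j$. For Retrace(λ), this is update (7) of Munos et al.

Let $N_k(x,a)$ be the expected number of visits to $(x,a)$ in episode $k$, given $\mathcal F_k$. Whenever we use (2), we make their three sampling assumptions, with constants uniform in $k$:
$$N_k(x,a)\ge D>0,\qquad \mathbb E[T_k^2\,|\,\mathcal F_k]\le C,\qquad \sum_k\alpha_k(x,a)=\infty,\quad\sum_k\alpha_k(x,a)^2<\infty\quad\text{a.s.}\tag{3}$$

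By the Markov property, the double sum in (2) has conditional mean $N_k(\mathcal R_kQ_k-Q_k)$. Its absolute value is at most $T_k(R_{\max}+2\|Q_k\|)/(1-\gamma)$. Hence
$$Q_{k+1}=Q_k+\beta_k(\mathcal R_kQ_k-Q_k+\omega_k),\qquad\beta_k:=\alpha_kN_k,\tag{4}$$
where $\mathbb E[\omega_k|\mathcal F_k]=0$ and $\mathbb E[\|\omega_k\|^2|\mathcal F_k]\le C'(1+\|Q_k\|)^2$. We call $\beta_k$ the *effective step size*. Since $D\le N_k\le\sqrt C$, it also satisfies the Robbins–Monro conditions.

The target policies are *asymptotically greedy* if $\max_x\|\pi_k(\cdot|x)-\sigma_k(\cdot|x)\|_1\le\varepsilon_k\to0$ for some $\mathcal F_k$-measurable $\sigma_k\in\mathcal G(Q_k)$. Ties may be broken in any way.

## 2 Convergence Results for Return-Based Control

**Retrace(λ) with commuting operators.** Theorem 2 of Munos et al. (2016) treats the iteration $Q_{k+1}=\mathcal R_kQ_k$. It assumes Markovian traces, $\mathcal T^{\pi_0}Q_0\ge Q_0$, and *increasingly greedy* targets, meaning $P^{\pi_{k+1}}Q_{k+1}\ge P^{\pi_k}Q_{k+1}$. Their Theorem 3 asserts that (2) converges under (3) if the targets are increasingly and asymptotically greedy and
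$$\|P^{\pi_k}P^{\pi_k\wedge\mu_k}-P^{\pi_k\wedge\mu_k}P^{\pi_k}\|\to0.\tag{5}$$
Its proof bounds the Bellman residual using $\mathcal T^\pi((1-\beta)Q+\beta Q')=(1-\beta)\mathcal T^\pi Q+\beta\mathcal T^\pi Q'$. This identity holds for scalar $\beta$, whereas $\beta_k=\alpha_kN_k$ generally depends on $(x,a)$ even when $\alpha_k$ does not. We will see that the statement itself needs a restriction.

**Trajectory-aware traces.** Daley et al. (2023, Section 5.2) study the expected operator with history-dependent traces. For greedy $\pi$, their control theorem states that $\|\mathcal RQ-Q^*\|\le\gamma\|Q-Q^*\|$. This would make our problem routine, but the inequality is false. Take one state with two self-loops of rewards $0$ and $-1$, so that $Q^*=(0,-1)$. Let $Q=(-1,-1)$, let $\pi=\mu$ play the second action, and let $c_s=\lambda$. Then $\|Q-Q^*\|=1$, while $\|\mathcal RQ-Q^*\|=\gamma/(1-\gamma\lambda)$.

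**Optimistic policy iteration.** Tsitsiklis (2002) proves convergence of on-policy Monte Carlo and TD(λ) control under uniform update rates. Oliviers and Vinnicombe (2026a,b) prove convergence of initial-visit Monte Carlo control when the rates are uniform only over the actions of each state. They show that mean-field policy changes are then improvements, which is the closest precedent for our argument. Their theorem lets the state frequencies vary freely, but it concerns full on-policy returns without bootstrapping.

**Small discounts and short traces.** Delattre and Fournier (2025) prove convergence of first-visit Monte Carlo control for $\gamma<1/2$. Harutyunyan et al. (2016) prove that their Q*(λ) operator contracts for $\lambda<(1-\gamma)/(2\gamma)$.

**Counterexamples.** Asynchronous policy iteration can cycle (Williams and Baird, 1993), and Monte Carlo control can fail under non-uniform updates (Bertsekas and Tsitsiklis, 1996, Example 5.12; Oliviers and Vinnicombe, 2026b). The state-value version can fail even with fixed update frequencies and a scalar step size (Chen, 2026).

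Our results are the following.

- Online Retrace(λ) converges for all $\gamma$ and $\lambda$, without (5), for every fixed exploring behaviour policy and many changing ones (Theorem 1 and Corollary 1).
- If $\gamma(1+\lambda)<1$, it converges under (3) alone, even with history-dependent traces (Theorem 2).
- If $\gamma(1+\lambda)>1$, assumptions (3) and (5) together do not suffice (Theorem 3).

| Result | Range of $(\gamma,\lambda)$ | Effective step sizes | Behaviour |
|---|---|---|---|
| Argument of Munos et al. (Appendix C) | all | equal for all pairs | satisfies (5) |
| Oliviers and Vinnicombe | $\lambda=1$ | equal within each state | on-policy after the first action |
| Corollary 1 | all | unequal, as produced by a scalar $\alpha_k$ | any fixed or slowly varying exploring policy |
| Theorem 2 | $\gamma(1+\lambda)<1$ | any satisfying (3) | any satisfying (3) |

*Table 1: Conditions for a.s. convergence to $Q^*$.*

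## 3 Analysis of Online Retrace(λ)

We begin with two lemmas, proved in the appendix. The first extends the computation behind Theorem 1 of Munos et al. The second collects standard facts from stochastic approximation.

**Lemma 1.** *Let the traces be λ-admissible, and put $\Delta=Q-Q^*$ and $\theta=\gamma/(1-\gamma\lambda)$. For all $\pi$ and $\mu$:*

- (a) $\|\mathcal RQ\|\le\gamma\|Q\|+R_{\max}/(1-\gamma)$;
- (b) $\mathcal RQ-Q^*\le\gamma\|\Delta^+\|\,e$;
- (c) $\mathcal RQ-Q^*\ge-\theta\big(\|\Delta^-\|+\|\Delta^+\|+\zeta(\pi,Q)\big)e$;
- (d) $\|\mathcal RQ-Q^*\|\le\gamma\|\Delta\|+\theta\,\zeta(\pi,Q^*)$.

**Lemma 2.** *For λ-admissible traces, the iterates (4) have the following properties a.s.*

- (a) *$(Q_k)$ is bounded. For any given bounded adapted sequence $(\chi_k)$, the series $\sum_k\chi_k\beta_k(x,a)\omega_k(x,a)$ converges.*
- (b) *At each pair with $\sum_k\beta_k(x,a)=\infty$,*
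$$\liminf_k\mathcal R_kQ_k\le\liminf_kQ_k\le\limsup_kQ_k\le\limsup_k\mathcal R_kQ_k.$$
- (c) $\limsup_kQ_k\le Q^*$.

*Parts (a) and (b) do not use the divergence condition in (3).*

Overestimation therefore always disappears, and the task is to rule out persistent underestimation.

### 3.1 Convergence for every λ and γ

**Definition 1.** A run of (2) has *steady stretches* if there are disjoint finite intervals of episodes $I_1,I_2,\dots$, scalars $\tau_k>0$ and a function $w:\mathcal X\times\mathcal A\to(0,\infty)$ such that:

1. for $k\in\bigcup_nI_n$, the step size $\alpha_k(x,a)$ does not depend on $a$;
2. as $n\to\infty$, we have $\sum_{k\in I_n}\tau_k\to\infty$ and $\max_{k\in I_n}\|\beta_k/\tau_k-w\|\to0$.

The intervals, $\tau_k$ and $w$ may depend on the run. The relative rates $w(x,a)$ are arbitrary, and nothing beyond (3) is required between the intervals.

**Theorem 1.** *Let $\gamma\in[0,1)$ and $\lambda\in[0,1]$. Run online Retrace(λ) under (3), with asymptotically greedy target policies. Almost surely, if the run has steady stretches, then $Q_k\to Q^*$.*

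**Corollary 1.** *Suppose that episodes start from a fixed distribution, that every state can be reached, and that termination can be reached from every state. Let $\alpha_k>0$ be scalar Robbins–Monro step sizes, let the targets be asymptotically greedy, and let $\mu_k(a|x)\ge\mu_{\min}>0$. Then Retrace(λ), and in particular Watkins' Q(λ), converges a.s. to $Q^*$ in each of these cases:*

- (i) *$\mu_k$ is fixed, or converges;*
- (ii) $\|\mu_{k+1}-\mu_k\|=o(\alpha_k)$;
- (iii) *$\mu_k$ is constant on each of a sequence of disjoint intervals $I_n$ with $\sum_{k\in I_n}\alpha_k\to\infty$, and is otherwise arbitrary.*

*Proof (Corollary 1).* The policies with $\mu\ge\mu_{\min}$ form a compact set. On this set the state transition matrix has spectral radius below $1$. So the visit counts $N^\mu>0$ and the second moment of the episode length are finite and continuous in $\mu$, which gives (3).

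In each case there are disjoint intervals whose total step size tends to infinity and on which the oscillation of $\mu_k$ tends to zero. In case (ii), take an interval of total step size between $n$ and $n+1$ that starts sufficiently late. Along a subsequence of these intervals, $\mu_k$ tends uniformly to some $\mu$. Take $\tau_k=\alpha_k$ and $w=N^\mu$. ∎

We now prepare the proof of Theorem 1. The case $\lambda=0$ follows from Theorem 2 below, so let $\lambda>0$. Fix a run with steady stretches on which Lemma 2 holds, with $\chi_k=1$ and with $\chi_k=\mathbb I\{\sigma_k(x)=a\}$ for each pair. The rest of the argument is deterministic.

Define
$$h(x)=\frac{\lambda}{\sum_bw(x,b)},\qquad \Gamma(Q,v)=w\cdot\big(\mathcal TQ-Q+\gamma P(hv)\big),\tag{6}$$
where $v$ is a state function. Since $h(x)w(x,a)\le1$, for each deterministic $\sigma$ the map $v\mapsto\Gamma(Q,v)_\sigma$ is monotone and is a $\gamma$-contraction for the norm $\|hv\|$. Its fixed point $v^\sigma(Q)$ is continuous in $Q$.

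The map $v\mapsto\max_{\sigma\in\mathcal G(Q)}\Gamma(Q,v)_\sigma$ is also a monotone $\gamma$-contraction. Greedy actions can be chosen separately at each state. So, as for any Bellman optimality operator, its fixed point is
$$u(Q)=\max_{\sigma\in\mathcal G(Q)}v^\sigma(Q),$$
and a single $\sigma$ attains this maximum at all states.

The next lemma identifies the limiting dynamics. Its main point is that noisy switching between tied actions adds no drift.

**Lemma 3.** *There is a bounded Lipschitz path $(q(t))_{t\in\mathbb R}$, each point of which is a limit point of $(Q_k)$, such that $V(t):=V_{q(t)}$ satisfies*
$$\dot q=\Gamma(q,\dot V)\quad\text{for a.e. }t.\tag{7}$$

*Proof.* All $o(1)$ terms are uniform over $k\in I_n$ as $n\to\infty$.

**The cancellation.** We have $N_k(x,a)=\mu_k(a|x)\sum_bN_k(x,b)$, and $\alpha_k$ does not depend on the action. Therefore
$$\lambda\mu_k(a|x)=\frac{\lambda\beta_k(x,a)}{\sum_b\beta_k(x,b)}=h(x)w(x,a)+o(1).$$
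Since the targets are asymptotically greedy,
$$\lambda\min(\pi_k,\mu_k)(a|x)=h(x)w(x,a)\,\mathbb I\{a=\sigma_k(x)\}+o(1).\tag{8}$$
By (1), the bounded sequence $d_k=\mathcal R_kQ_k-Q_k$ satisfies
$$d_k=\mathcal T^{\pi_k}Q_k-Q_k+\gamma\lambda P^{\pi_k\wedge\mu_k}d_k.$$
Put $v_k=(wd_k)_{\sigma_k}$. Multiplying by $w$ and using (8) gives $wd_k=\Gamma(Q_k,v_k)+o(1)$. Evaluating this at $\sigma_k$ and using the contraction property, we get
$$v_k=v^{\sigma_k}(Q_k)+o(1).\tag{9}$$
From (4), together with $V_{Q_{k+1}}\ge(Q_{k+1})_{\sigma_k}$ and $V_{Q_k}=(Q_k)_{\sigma_k}$, we also get
$$\begin{aligned}Q_{k+1}-Q_k&=\tau_k\big(\Gamma(Q_k,v_k)+o(1)\big)+\beta_k\omega_k,\\ V_{Q_{k+1}}-V_{Q_k}&\ge\tau_k\big(v_k+o(1)\big)+(\beta_k\omega_k)_{\sigma_k}.\end{aligned}\tag{10}$$

**Passing to the limit.** Place the episodes of $I_n$ on the real line as consecutive intervals of lengths $\tau_k$, with their union centred at $0$. These unions exhaust $\mathbb R$, and $\tau_k=o(1)$ because $\beta_k\to0$. On the interval of episode $k$, set $q^n(t)=Q_k$ and $v^n(t)=v_k$. Set both to zero outside the union.

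By Lemma 2(a), each noise term in (10) sums to $o(1)$ over any subinterval of $I_n$. Hence $\|q^n(t)-q^n(s)\|\le C_1|t-s|+o(1)$ on compact sets, for a fixed constant $C_1$. By the Arzelà–Ascoli argument, a subsequence of $q^n$ converges locally uniformly to a bounded Lipschitz path $q$. Along a further subsequence, $v^n$ converges weak-\* in $L^\infty(\mathbb R)$ to some $\bar v$. Summing (10), and using that $\Gamma$ is affine in $v$, we obtain
$$\dot q=\Gamma(q,\bar v),\qquad\dot V\ge\bar v\qquad\text{a.e.}\tag{11}$$

**Lower bound on $\bar v$.** Let $\underline v(t)=\min_{\sigma\in\mathcal G(q(t))}v^\sigma(q(t))$. For fixed $t$ and large $n$, the policy $\sigma_k$ of the episode placed at $t$ belongs to $\mathcal G(q(t))$. So (9) gives $\liminf_nv^n(t)\ge\underline v(t)$. Fatou's lemma on bounded measurable sets then gives $\bar v\ge\underline v$ a.e.

**Upper bound on $\dot V$.** Take a time $t$ at which $q$ and $V$ are differentiable and (11) holds, and take any $\sigma\in\mathcal G(q(t))$. The function $V-q_\sigma$ is non-negative and vanishes at $t$, so its derivative there is zero. Thus
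$$\dot V=\Gamma(q,\bar v)_\sigma\le\Gamma(q,\dot V)_\sigma.$$
Iterating this monotone contraction gives $\dot V\le v^\sigma(q)$. As $\sigma$ was arbitrary, $\dot V\le\underline v$.

Altogether, $\dot V\le\underline v\le\bar v\le\dot V$ a.e. Hence $\bar v=\dot V$ a.e., and (11) becomes (7). ∎

**Lemma 4.** *Every bounded Lipschitz solution of (7) on $\mathbb R$ satisfies $q(t)\ge Q^*$ for all $t$.*

*Proof.* Write $u(t)=u(q(t))$.

**The right derivative of $V$ is $u$.** Fix any $t$. For $s>0$, let
$$p_s=\frac{q(t+s)-q(t)}s,\qquad z_s=\frac{V(t+s)-V(t)}s.$$
Integrating (7) gives $p_s=\Gamma(q(t),z_s)+O(s)$.

For small $s$ we have $\mathcal G(q(t+s))\subseteq\mathcal G(q(t))$. Every $\sigma\in\mathcal G(q(t))$ satisfies $(p_s)_\sigma\le z_s$, with equality if $\sigma\in\mathcal G(q(t+s))$. Up to $O(s)$, therefore, $z_s$ solves the fixed-point equation of $u(t)$. It also solves, up to $O(s)$, that of $v^\sigma(q(t))$ for each $\sigma\in\mathcal G(q(t+s))$. By contraction,
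$$z_s=u(t)+O(s),\tag{12}$$
and $v^\sigma(q(t))=u(t)+O(s)$ for these $\sigma$. There are finitely many deterministic policies, so for all sufficiently small $s$,
$$v^\sigma(q(t))=u(t)\quad\text{for every }\sigma\in\mathcal G(q(t+s)).\tag{13}$$

**Evolution of $u$.** Choose $\sigma\in\mathcal G(q(t+s))$ with $u(t+s)=v^\sigma(q(t+s))$. Let $W=\operatorname{diag}(w_\sigma)$ and $K=\operatorname{diag}(hw_\sigma)$, so that the entries of $K$ lie in $[0,1]$. For any $Q$ for which $\sigma$ is greedy, solving the fixed-point equation gives
$$v^\sigma(Q)=W(I-\gamma P_\sigma K)^{-1}\big(r_\sigma+(\gamma P_\sigma-I)V_Q\big).$$
The matrix multiplying $V_Q$ is $W(M-I)$, where
$$M=(I-\gamma P_\sigma K)^{-1}\gamma P_\sigma(I-K).$$
The entries of $M$ are non-negative. Also $Me\le\gamma e$, because $\gamma P_\sigma(I-K)e\le(I-\gamma P_\sigma K)\gamma e$.

The policy $\sigma$ is greedy at both $t$ and $t+s$. So (12) and (13) give
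$$u(t+s)=\big(I+sW(M-I)\big)u(t)+O(s^2).$$
For small $s$ this matrix is non-negative, with row sums at most $1-\kappa s$, where $\kappa=(1-\gamma)\min w>0$. Thus $\varphi(t)=\|u(t)^-\|$ satisfies
$$\varphi(t+s)\le(1-\kappa s)\varphi(t)+O(s^2)\quad\text{as }s\downarrow0,\text{ for every }t.\tag{14}$$

**The values never decrease.** Each $v^\sigma$ is continuous, and $\mathcal G(q(t'))\subseteq\mathcal G(q(t))$ for $t'$ near $t$. So each component of $u$ is upper semicontinuous, and $\psi(t)=\exp(\kappa t)\varphi(t)$ is lower semicontinuous. By (14), its upper right Dini derivative is everywhere at most zero.

For $t_0<t_1$ and $\epsilon>0$, consider the set
$$\{t\in[t_0,t_1]:\psi(t)\le\psi(t_0)+\epsilon(t-t_0)\}.$$
It is closed and contains $t_0$. The derivative bound forces its largest element to be $t_1$. Letting $\epsilon\to0$ shows that $\psi$ is non-increasing. Since $\varphi$ is bounded, $\psi(t)\to0$ as $t\to-\infty$. Hence $\varphi\equiv0$, and $\dot V=u\ge0$ a.e.

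**Comparison with Q-learning.** Now (7) implies $\dot q\ge w(\mathcal Tq-q)$ a.e. Let $L=\sup_t\|(q(t)-Q^*)^-\|$, so that $\mathcal Tq\ge Q^*-\gamma Le$. For each pair, the function
$$t\mapsto\exp\big(w(x,a)t\big)\big(q(t)(x,a)-Q^*(x,a)+\gamma L\big)$$
is non-decreasing and tends to zero at $-\infty$, so it is non-negative. This gives $L\le\gamma L$, and therefore $L=0$. ∎

*Proof (Theorem 1).* By Lemmas 3 and 4, $(Q_k)$ has a limit point $q(0)\ge Q^*$. By Lemma 2(c), that point is $Q^*$. It remains to show that the iterates cannot leave it between stretches.

Choose $d>0$ such that $\|Q-Q^*\|\le d$ implies $\mathcal G(Q)\subseteq\mathcal G(Q^*)$. When $\|Q_k-Q^*\|\le d$, we have $\zeta(\pi_k,Q^*)\le\varepsilon_k\|Q^*\|$, and Lemma 1(d) gives
$$\|\mathcal R_kQ_k-Q^*\|\le\gamma\|Q_k-Q^*\|+\theta\varepsilon_k\|Q^*\|.$$
Let $m_k=\sum_{j\ge k}\beta_j\omega_j$, which tends to zero, and let $Y_k=Q_k-Q^*+m_k$. By (4),
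$$Y_{k+1}=(1-\beta_k)Y_k+\beta_k(\mathcal R_kQ_k-Q^*+m_k).$$
Fix $d'\in(0,d)$. For all large $k$ we have $\beta_k\le1$, and the last two displays show that $\|Y_k\|\le d'$ implies $\|Y_{k+1}\|\le d'$. Since $\liminf_k\|Y_k\|=0$, we conclude that $\limsup_k\|Y_k\|\le d'$. Let $d'\to0$. ∎

**Remark 1.** Beyond admissibility, the proof uses only that the traces are Markovian and that $\mu_kc_k$ has the form (8). It therefore also covers Tree-backup, where $c_s=\lambda\pi(a_s|x_s)$ (Precup et al., 2000).

### 3.2 Arbitrary step sizes and history-dependent traces

For $\lambda<(1-\gamma)/\gamma$, steady stretches are unnecessary.

**Theorem 2.** *Suppose that $\gamma(1+\lambda)<1$, that the traces are λ-admissible, and that $\zeta(\pi_k,Q_k)\to0$. Then, under (3), the iterates (2) converge a.s. to $Q^*$. The exact iteration $Q_{k+1}=\mathcal R_kQ_k$ also converges to $Q^*$, from every $Q_0$.*

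The condition on $\zeta$ holds for asymptotically greedy targets, because the iterates are bounded. It also holds for softmax targets whose temperature tends to zero.

*Proof.* The condition $\gamma(1+\lambda)<1$ says that $\theta<1$. By Lemma 2, $L=\limsup_k\|(Q_k-Q^*)^-\|$ is finite and $\|(Q_k-Q^*)^+\|\to0$. Lemma 1(c) gives $\liminf_k\mathcal R_kQ_k\ge Q^*-\theta Le$. Lemma 2(b) then gives $L\le\theta L$, so $L=0$.

For the exact iteration, Lemma 1(a) gives boundedness and Lemma 1(b) gives $\|(Q_k-Q^*)^+\|\to0$. Lemma 1(c) again gives $L\le\theta L$. ∎

### 3.3 Sharpness of the threshold

The next example uses a ring of states with "move" and "stay" actions, as do the Monte Carlo examples of Oliviers and Vinnicombe (2026b). Our update schedule reaches the threshold of Theorem 2 and fails with probability one.

**Theorem 3.** *Suppose that $\gamma(1+\lambda)>1$. There are a finite MDP, an initial $Q_0$ and adapted step sizes satisfying (3) for which Retrace(λ), with greedy targets and ε-greedy behaviour, a.s. does not converge. The targets are increasingly greedy, and the commutator in (5) is zero for every $k$.*

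*Proof.* **The MDP.** The states are the integers modulo $n$, and episodes start uniformly. At state $i$, action $\mathsf m$ has reward $0$ and leads to $i-1$. Action $\mathsf s$ has reward $-1$ and stays at $i$. After each action the episode continues with probability $p<1$. Thus $Q^*(i,\mathsf m)=0$ and $Q^*(i,\mathsf s)=-1$.

The behaviour plays the greedy action with probability $1-\varepsilon$, where $0<\varepsilon<1/2$. So $N_k\ge\varepsilon/n$, episode lengths are geometric, and $P^{\pi_k\wedge\mu_k}=(1-\varepsilon)P^{\pi_k}$. Greedy targets are always increasingly greedy. Put
$$\bar\gamma=p\gamma,\qquad\bar\lambda=(1-\varepsilon)\lambda,\qquad\bar\theta=\frac{\bar\gamma}{1-\bar\gamma\bar\lambda},\qquad\eta=(1-\bar\lambda)\bar\theta<1.$$
Choose $p$ and $\varepsilon$ so that $\bar\theta>1$. Then choose $\delta\in(0,1/2)$ and $n\ge3$ with
$$\bar\theta>1+2\delta,\qquad\eta\delta+(\bar\gamma\bar\lambda)^{n-2}(\bar\theta+\delta)<\delta.\tag{15}$$

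**The targets.** Let $\sigma$ be the greedy policy, and put $Z=\bar\gamma[(1-\bar\lambda)V_Q+\bar\lambda(\mathcal RQ)_\sigma]$. Equation (1) gives $\mathcal RQ(i,\mathsf m)=Z(i-1)$ and $\mathcal RQ(i,\mathsf s)=-1+Z(i)$. Consequently
$$Z(i)=\begin{cases}-\bar\theta+\eta\,\big(Q(i,\mathsf s)+1\big)&\text{if }\sigma(i)=\mathsf s,\\(1-\bar\gamma\bar\lambda)\,\eta\,Q(i,\mathsf m)+\bar\gamma\bar\lambda\,Z(i-1)&\text{if }\sigma(i)=\mathsf m.\end{cases}\tag{16}$$

**The schedule.** In each episode one pair is *active*. Its step size is $1/\ell$ if this is its $\ell$-th active episode, and all other step sizes are zero. The step sizes are square summable, so Lemma 2(a) and (b) apply.

Say that $Q$ is in configuration $\mathcal C_i$ if
$$Q(i,\mathsf m)<-1-\delta,\qquad|Q(j,\mathsf m)|\le\delta\ \text{ for }j\ne i,\qquad|Q(j,\mathsf s)+1|\le\delta\ \text{ for all }j.$$
In $\mathcal C_i$, action $\mathsf s$ is greedy at $i$ and $\mathsf m$ is greedy elsewhere. Start in $\mathcal C_0$. From $\mathcal C_i$, run three phases, each lasting at least one episode.

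1. *Activate $(i+1,\mathsf m)$ until its value is below $-1-\delta$.* Its target is the constant $Z(i)\le-\bar\theta+\delta<-1-\delta$. By Lemma 2(b), the phase ends a.s.

2. *Activate $(i,\mathsf m)$ until its value is in $[-\delta,\delta]$.* The greedy path from $i-1$ makes $n-2$ moves and then stays at $i+1$, without visiting $i$. So the target $Z(i-1)$ is constant, and (15) and (16) give $|Z(i-1)|<\delta$. The phase ends a.s.

3. *Activate $(i,\mathsf s)$ until its value $y$ satisfies $|y+1|\le\delta$.* While $\mathsf m$ is greedy at $i$, the target is a constant $b$ with $|b+1|<\delta$, by (16). Otherwise the target is $-1-\bar\theta+\eta(y+1)$. Suppose the phase never ends. By Lemma 2, $\bar y=\limsup y$ is finite and
$$\bar y\le\max\{b,\,-1-\bar\theta+\eta(\bar y+1)\}.$$
The second alternative implies $\bar y\le-1-\bar\theta/(1-\eta)<b$. In either case $\bar y\le b<-\delta\le Q(i,\mathsf m)$. So $\mathsf m$ is eventually always greedy at $i$, and $y\to b$. This contradicts the assumption, so the phase ends a.s.

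After these phases, $Q$ is in $\mathcal C_{i+1}$. Every pair is therefore active infinitely often, which completes the verification of (3). The value $Q_k(0,\mathsf m)$ is infinitely often below $-1-\delta$ and infinitely often at least $-\delta$, so it does not converge. ∎

## 4 Discussion of the Results

**Commutativity.** The first open question of Munos et al. asks whether (5) can be removed. For unrestricted Robbins–Monro step sizes, Theorems 2 and 3 settle it off the curve $\gamma(1+\lambda)=1$. Below the curve, (5) is unnecessary. Above it, (5) is insufficient, so their Theorem 3 is false as stated and an additional hypothesis cannot be avoided. Theorem 1 gives one under which (5) is unnecessary for all $\gamma$ and $\lambda$. Appendix C records the case of equal effective step sizes, where their argument does apply.

**Non-Markovian traces.** Their second open question concerns history-dependent traces in control. Theorem 2 answers it when $\gamma(1+\lambda)<1$, for both the exact and the online iteration. In that range it also removes the pessimistic initialization and the increasingly greedy assumption.

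**Adaptive behaviour.** Corollary 1 allows exploration to depend on the learned values. With $\alpha_k=(k+1)^{-2/3}$, case (ii) covers the running average of all past ε-greedy policies. Case (iii) covers acting ε-greedily with respect to a copy of $Q_k$ that is refreshed at episodes $1,2,4,8,\dots$. In neither case does the behaviour have to become greedy.

**Count-based step sizes.** Take a fixed $\mu$ in the setting of Corollary 1, and let $\alpha_k(x,a)=1/(1+n_k(x))$, where $n_k(x)$ counts earlier visits to $x$. The strong law of large numbers gives $k\beta_k(x,a)\to\mu(a|x)$, so Theorem 1 applies.

**Open questions.** We have not settled the boundary $\gamma(1+\lambda)=1$. Above it, our results leave open (1) ε-greedy behaviour refreshed after every episode, with a scalar step size, (2) step sizes based on state-action counts under a general $\mu$, and (3) history-dependent traces. As in the original update, we keep $Q_k$ and $\pi_k$ fixed during each episode.

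**Conclusion.** Like Q-learning, Retrace(λ) and Watkins' Q(λ) learn $Q^*$ from the episodes of any fixed exploring policy. Unlike Q-learning, they can be made to cycle by a bad allocation of step sizes once $\gamma(1+\lambda)>1$.

## A Proof of Lemma 1

Fix the starting pair $(x,a)$. Let $p_t=\mathbb E_\mu[c_{1:t}\mathbb I\{t<T\}]$ and $p_t'=\mathbb E_\mu[c_{1:t-1}\mathbb I\{t<T\}]$. Then $p_0=1$ and $p_t'\le p_{t-1}$. Averaging over $a_t$ gives $p_t\le\lambda p_t'$. Hence
$$\sum_{t\ge1}\gamma^tp_t\le\sum_{t\ge1}\gamma^tp_t'\le\sum_{t\ge1}\gamma^t\lambda^{t-1}=\theta.\tag{17}$$
For a Q-function $f$, define
$$\Lambda f(x,a)=\mathbb E_\mu\sum_{1\le t<T}\gamma^tc_{1:t-1}\big(\mathbb E_\pi f(x_t)-c_tf(x_t,a_t)\big).$$
After averaging over $a_t$, the bracket gives $f(x_t,b)$ the weight $\pi(b|x_t)-\mu(b|x_t)c_t\ge0$, where $c_t$ is evaluated at $a_t=b$. So $\Lambda$ is a non-negative matrix. Its row sum is
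$$\sum_{t\ge1}\gamma^t(p_t'-p_t)\le\gamma\sum_{t\ge1}(p_{t-1}-p_t)\le\gamma.$$
Regrouping (1) gives $\mathcal RQ=\mathbb E_\mu\sum_{t<T}\gamma^tc_{1:t}r_t+\Lambda Q$, which proves (a).

The quantity $r_t+\gamma V^*(x_{t+1})-Q^*(x_t,a_t)$ has mean zero given the trajectory up to $a_t$. Subtracting it from $\delta_t$ in (1) and regrouping gives
$$\begin{aligned}\mathcal RQ-Q^*&=\mathbb E_\mu\sum_{1\le t<T}\gamma^tc_{1:t-1}\big(\mathbb E_\pi Q(x_t)-V^*(x_t)-c_t\Delta(x_t,a_t)\big)\\&=\Lambda\Delta-\mathbb E_\mu\sum_{1\le t<T}\gamma^tc_{1:t-1}\big(V^*-\mathbb E_\pi Q^*\big)(x_t).\end{aligned}$$
In the first line, $\mathbb E_\pi Q-V^*\ge-\zeta(\pi,Q)-\|\Delta^-\|$ and $\Delta\le\|\Delta^+\|$, so (17) gives (c). In the second line, the subtracted term lies in $[0,\theta\zeta(\pi,Q^*)]$, which gives (b) and (d). ∎

## B Proof of Lemma 2

The rescaling below follows Tsitsiklis (1994). The pathwise use of convergent noise series, here and in the limit and final steps of Section 3.1, follows the ODE method of Kushner and Clark (1978). We use the standard fact that a series of martingale differences converges a.s. on the event that its conditional variances are summable.

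**Part (a).** Let $G_k=1+\max_{j\le k}\|Q_j\|$. In each coordinate, $\sum_k\beta_k\omega_k/G_k$ converges a.s. Choose $m$ such that $\beta_k\le1$ for $k\ge m$, and such that every sum of consecutive terms of these series from index $m$ onward is at most $(1-\gamma)/2$ in absolute value.

Unroll (4) in one coordinate. For $n\ge m$, the value $Q_{n+1}$ is a convex combination of $Q_m$ and the targets $\mathcal R_kQ_k$ with $m\le k\le n$, plus
$$\sum_{k=m}^nb_k\frac{\beta_k\omega_k}{G_k},\qquad b_k=G_k\prod_{j=k+1}^n(1-\beta_j).$$
The $b_k$ are non-negative and non-decreasing, with $b_n=G_n$. Summation by parts bounds this last sum by $(1-\gamma)G_n/2$ in absolute value. With Lemma 1(a),
$$1+\|Q_{n+1}\|\le G_m+\frac{R_{\max}}{1-\gamma}+\frac{1+\gamma}2G_n.$$
By induction, $(G_n)$ is bounded. The conditional variances of $\chi_k\beta_k\omega_k$ are then a.s. summable, which proves (a).

**Part (b).** Suppose that a real sequence satisfies
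$$y_{k+1}\ge(1-\beta_k)y_k+\beta_k(f_k+\omega_k),\tag{18}$$
where $0\le\beta_k\to0$, $\sum_k\beta_k=\infty$, and $\sum_k\beta_k\omega_k$ converges. Put $m_k=\sum_{j\ge k}\beta_j\omega_j$, which tends to zero. Then
$$y_{k+1}+m_{k+1}\ge(1-\beta_k)(y_k+m_k)+\beta_k(f_k+m_k).$$
The tail products of $1-\beta_k$ vanish, so $\liminf_ky_k\ge\liminf_kf_k$. Apply this to $Q_k(x,a)$ and to $-Q_k(x,a)$.

**Part (c).** Let $U=\limsup_k\|(Q_k-Q^*)^+\|$, which is finite. Lemma 1(b) and part (b) give $U\le\gamma U$, so $U=0$. ∎

## C Equal Effective Step Sizes

The argument in this section is that of Munos et al., after Tsitsiklis (2002). Applying it to the optimality residual makes the increasingly greedy assumption unnecessary.

**Proposition 1.** *Run online Retrace(λ) under (3) and (5), with asymptotically greedy targets. If $\beta_k(x,a)$ does not depend on $(x,a)$, then $Q_k\to Q^*$ a.s.*

*Proof.* Put $\xi_k=\mathcal TQ_k-Q_k$, $S_k=\lambda P^{\pi_k\wedge\mu_k}$ and $J_k=(I-\gamma S_k)^{-1}$. Then $\mathcal R_kQ_k-Q_k=J_k\xi_k+o(1)$. Since $\beta_k$ is scalar,
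$$\xi_{k+1}\ge\mathcal T^{\sigma_k}Q_{k+1}-Q_{k+1}=(1-\beta_k)\xi_k+\beta_k\big(\gamma(P^{\pi_k}-S_k)J_k\xi_k+o(1)+\omega_k'\big),$$
where $\omega_k'=(\gamma P^{\sigma_k}-I)\omega_k$. By Lemma 2(a), $\sum_k\beta_k\omega'_k$ converges. By (5),
$$P^{\pi_k}J_k-J_kP^{\pi_k}=\gamma J_k(P^{\pi_k}S_k-S_kP^{\pi_k})J_k\to0.$$
We may therefore replace $\gamma(P^{\pi_k}-S_k)J_k$ by $\gamma J_k(P^{\pi_k}-S_k)$. The latter is the matrix $\Lambda$ of Appendix A, which is non-negative with row sums at most $\gamma$.

The conclusion drawn from (18) now gives $\limsup_k\|\xi_k^-\|\le\gamma\limsup_k\|\xi_k^-\|$, so $\xi_k^-\to0$. Since $J_k-I$ is non-negative and bounded, $\mathcal R_kQ_k\ge\mathcal TQ_k-o(1)$. By Lemma 2(b), $L=\limsup_k\|(Q_k-Q^*)^-\|$ satisfies $L\le\gamma L$, so $L=0$. Lemma 2(c) completes the proof. ∎
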